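# Weighted Risk Invariance with Half the Environments: Sharp Thresholds with and without Oracle Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can be steered away from spurious correlations by requiring its reweighted risks to agree across environments. For linear regression with $d_{\rm inv}$ invariant and $d_{\rm spu}$ spurious features, Wong et al. (2024) gave a guarantee for this *weighted risk invariance* (WRI). It requires more than $d_{\rm spu}$ environments, uses weights computed from the unknown invariant features, and rests on a conjecture for the density weights used in practice. We address all three issues. First, a simple weighting succeeds with $\lceil d_{\rm spu}/2\rceil+2$ generic environments, and no weighting of the invariant features can use fewer. Second, we find the exact threshold for density weighting. It equals $\sqrt{d_{\rm spu}^2/4+2d_{\rm inv}}+O(1)$, so the conjectured guarantee holds in one regime and fails in another. Third, we remove the oracle by weighting with the density of the model's own prediction. With $d=d_{\rm inv}+d_{\rm spu}$, the threshold is then $\lceil d/2\rceil+1$ for Gaussian invariant features, apart from low-dimensional cases. For generic Gaussian mixtures with enough components, $\max\{d_{\rm spu}/2,\sqrt{2d}\}+3$ environments suffice.

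## 1 Introduction

Models that are accurate on their training data often fail after deployment because they rely on correlations that do not persist. Data from several environments can expose such correlations. Environments are expensive, however, so a central question about any invariance principle is how many it needs (Arjovsky et al., 2019; Rosenfeld et al., 2021).

The question is harder when the invariant features shift as well, a situation that Wong et al. (2024) call *invariant covariate shift*. Their remedy, WRI, reweights each pair of environments toward a common distribution of invariant features before comparing risks. Their Theorem 1 states that a linear predictor satisfying WRI on more than $d_{\rm spu}$ environments in general position uses no spurious features. They state that general position holds almost surely for density ratio weights, and conjecture the same for other weights. Their implementation weights by densities of *learned* features, which the theorem does not cover.

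We show that the choice of weights changes the number of environments required. When all environments are reweighted toward one distribution, each contributes a single equation. When the target varies from pair to pair, the constraints around a cycle of environments are no longer redundant.

Our contributions are:

- We give a weighting that halves the number of environments and allows arbitrary nonlinear dependence on the invariant features. We prove a matching lower bound for all weightings of those features (Thm. 1).
- We determine exactly when density weighting discards spurious features, which settles the conjecture (Thm. 2).
- We prove that WRI identifies the invariant predictor with weights computed from the prediction alone. For generic mixtures, the dependence on $d_{\rm inv}$ is at most a square root (Thm. 3).

## 2 Preliminaries

### 2.1 Domain generalization

We are given the population distributions of $k\ge2$ training environments, and write $\mathbb E_i$ for expectation in environment $i$. We use the squared loss. A predictor is *partially linear* if
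$$f(x)=h(x_{\rm inv})+v^\top x_{\rm spu},$$
and *linear* if also $h(x_{\rm inv})=u^\top x_{\rm inv}$. It is *spurious-free* if $v=0$.

### 2.2 The causal model

We use the regression model of Wong et al. In environment $i$, the vector $X_{\rm inv}\in\mathbb R^{d_{\rm inv}}$ has density $p_i$, and
$$Y=w^\top X_{\rm inv}+\varepsilon,\qquad X_{\rm spu}=\mu_iY+\eta\in\mathbb R^{d_{\rm spu}}. \tag{1}$$
Here $X_{\rm inv}$, $\varepsilon\sim\mathcal N(0,\sigma^2)$ and $\eta\sim\mathcal N(0,\Sigma_i)$ are independent, with $w\ne0$, $\sigma>0$ and $\Sigma_i\succ0$. The *invariant predictor* is $w^\top x_{\rm inv}$. Statements about linear predictors are unchanged if we observe an unknown invertible linear mixture of the features. We set
$$d=d_{\rm inv}+d_{\rm spu},\qquad J=\lceil d_{\rm spu}/2\rceil-1.$$

Theorem 1 allows arbitrary $p_i$. Theorems 2 and 3 exploit the shift in $p_i$, so they need a family in which that shift can be generic.

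**Assumption 1.** For some $n\ge1$, each $p_i=\sum_{l=1}^n\pi_{il}\,\mathcal N(m_{il},C_i)$, with $\pi_{il}>0$, $\sum_l\pi_{il}=1$ and $C_i\succ0$. We write $\xi_i$ for these parameters.

The case $n=1$ is the Gaussian model of Wald et al. (2021). "Almost every" refers to Lebesgue measure on the environment parameters, with $w$ and $\sigma$ fixed.

### 2.3 Weighted risks under covariate shift

A *reference* is a density $q$ on the invariant features with finite second moments. Let $\mathcal R_i^q(f)$ be the risk in environment $i$ with $p_i$ replaced by $q$. It is obtained by weighting the loss by $q/p_i$.

**Definition 1** (Wong et al., 2024, after normalizing the weights). Given references $q_{ij}=q_{ji}$, absolutely continuous with respect to $p_i$ and $p_j$, a predictor satisfies *WRI* if $\mathcal R_i^{q_{ij}}(f)=\mathcal R_j^{q_{ij}}(f)$ for all $i,j$. *Density weighting* is the choice $q_{ij}\propto p_ip_j$.

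Put $a_i=v^\top\mu_i$, $b_i=1-a_i$ and $s_i=v^\top\Sigma_iv$. Since $Y-f(X)=b_iY-h(X_{\rm inv})-v^\top\eta$,
$$\mathcal R_i^q(f)=b_i^2\,\mathbb E_q[Y^2]-2b_i\,\mathbb E_q[Yh]+\mathbb E_q[h^2]+s_i. \tag{2}$$
Spurious-free predictors therefore satisfy WRI. Whenever the converse holds, minimizing the training risk over linear predictors subject to WRI returns the invariant predictor.

## 3 Environment-efficient generalization

All proofs are in Appendix A.

### 3.1 Weighting toward two references

In (2), a change in $b_i$ can be hidden by a change in $s_i$. A second reference largely prevents this, because it alters the coefficient of $b_i^2$ and leaves that of $s_i$ alone.

**Theorem 1.** *Consider model (1) with arbitrary $p_i$.*

*(a) Let $q,q'$ be references with $\mathbb E_q[Y^2]\ne\mathbb E_{q'}[Y^2]$, and let $k\ge\lceil d_{\rm spu}/2\rceil+2$. For almost every $(\mu_i,\Sigma_i)_i$, every partially linear predictor whose risks $\mathcal R_i^q$ and $\mathcal R_i^{q'}$ are finite and constant in $i$ is spurious-free. If $\Sigma_1\prec\Sigma_2\prec\Sigma_3$, these three environments suffice, for all $\mu_i$ and all $d_{\rm spu}$.*

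*(b) Let $k\le\lceil d_{\rm spu}/2\rceil+1$. On a nonempty open set of $(\mu_i,\Sigma_i)_i$, some linear predictor with $v\neq0$ satisfies WRI for all choices of references simultaneously.*

*(c) If all pairs use the same reference and $k\le d_{\rm spu}+1$, then on a nonempty open set of $(\mu_i,\Sigma_i)_i$, some linear predictor with $v\ne0$ satisfies WRI.*

For $k\ge4$, part (a) is an instance of Definition 1: use $q$ on consecutive pairs and $q'$ on all other pairs. Both graphs are connected. If the $p_i$ share a support and $\mathbb E_1[Y^2]\neq\mathbb E_2[Y^2]$, we may take $q=p_1$ and $q'=p_2$. The proof of (a) uses only (2), so it also covers nonlinear and heteroskedastic mechanisms $p(Y\mid X_{\rm inv})$.

Part (c) shows that the second reference is responsible for the gain. It also corrects the probability-one clause of Wong et al., which is argued for a single reference and fails at $k=d_{\rm spu}+1$.

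### 3.2 Weighting by the invariant feature densities

Density weighting uses a different reference for every pair. This gives more equations, but it also lets every coordinate of $u$ help to satisfy them.

**Theorem 2.** *Let Assumption 1 hold with $d_{\rm inv}\ge3$. Suppose that*
$$k\ge J+3\qquad\text{and}\qquad\binom k2-\max\Big\{0,\frac{J(J-3)}2\Big\}>d. \tag{3}$$
*Then for almost every $(\xi_i,\mu_i,\Sigma_i)_i$, every linear predictor satisfying WRI with density weighting is spurious-free. If (3) fails, this conclusion fails on a nonempty open set of Gaussian models.*

The least $k$ satisfying (3) is $\sqrt{d_{\rm spu}^2/4+2d_{\rm inv}}+O(1)$. When $d_{\rm inv}\le d_{\rm spu}-3$, it equals $\lceil d_{\rm spu}/2\rceil+2$, so density weighting is optimal by Theorem 1(b).

The conjecture of Wong et al. would give the conclusion whenever $k>d_{\rm spu}$. Setting $k=d_{\rm spu}+1$ in (3) shows that this holds up to $d_{\rm inv}=\frac38d_{\rm spu}^2+O(d_{\rm spu})$ and fails beyond. No bound in terms of $d_{\rm spu}$ alone is possible for density weighting.

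### 3.3 Weighting by the prediction densities

We now take the learned representation to be the prediction itself. This is the constraint behind the practical objective of Wong et al., with a scalar representation and exact densities.

**Definition 2.** Let $f$ be a nonzero linear predictor and let $\varphi_i$ be the density of $Z=f(X)$ in environment $i$. We say that $f$ satisfies *self-weighted WRI* if
$$\mathbb E_i[\varphi_j(Z)(Y-Z)^2]=\mathbb E_j[\varphi_i(Z)(Y-Z)^2]\quad\text{for all }i,j.$$

This condition involves only observable quantities and one-dimensional densities. We say that it *identifies* the invariant predictor if its solutions are exactly $(u,v)=(tw,0)$ with $t\ne0$. Risk minimization then selects $t=1$.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) Let $n=1$ and $d_{\rm inv}\ge3$. If $k\ge\max\{5,\lceil d/2\rceil+1\}$, self-weighted WRI identifies the invariant predictor for almost every $(\xi_i,\mu_i,\Sigma_i)_i$. If $k\le\lceil d/2\rceil$, it has a solution with $v\ne0$ on a nonempty open set of parameters.*

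*(b) Let $n\ge2k$. If $k\ge\lfloor d_{\rm spu}/2\rfloor+3$ and $\binom k2>d$, self-weighted WRI identifies the invariant predictor for almost every $(\xi_i,\mu_i,\Sigma_i)_i$. If $k\le\lceil d_{\rm spu}/2\rceil$, it has a solution with $v\ne0$ on a nonempty open set of parameters.*

Part (a) is exact for $d\ge7$. Part (b) never asks for more than one environment beyond the oracle condition (3), and can ask for considerably fewer.

### 3.4 Comparison to other invariant learning guarantees

The last column below evaluates each bound at $d_{\rm inv}=1000$ and $d_{\rm spu}=100$.

| Constraint | Oracle weights | Environments | Example |
|---|---|---|---|
| WRI, as stated by Wong et al. | yes | $d_{\rm spu}+1$ | 101 |
| Two references (Thm. 1) | yes | $\lceil d_{\rm spu}/2\rceil+2$ | 52 |
| Density weighting (Thm. 2) | yes | condition (3) | 68 |
| Calibration, Gaussian (Wald et al.) | no | $\max\{d_{\rm inv}+2,d_{\rm spu}\}+1$ | 1003 |
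| Self-weighting, Gaussian (Thm. 3a) | no | $\lceil d/2\rceil+1$ | 551 |
| Self-weighting, mixtures (Thm. 3b) | no | at most $\max\{d_{\rm spu}/2,\sqrt{2d}\}+3$ | 53 |

**Comparison to calibration.** Theorem 2 of Wald et al. (2021) is the closest oracle-free guarantee we know of. It concerns the same model as Theorem 3(a). Our bound is never larger, and it is about half as large when either dimension dominates.

**Comparison to feature matching.** Chen et al. (2022) and H. Wang et al. (2022) need logarithmically or constantly many environments. Their methods assume that $X_{\rm inv}\mid Y$ has the same law everywhere, which invariant covariate shift violates.

## 4 Related works

**Invariant learning.** General position arguments for invariance go back to Arjovsky et al. (2019), and Rosenfeld et al. (2021) proved linear lower bounds. Unweighted risk invariance was studied by Krueger et al. (2021) and Eastwood et al. (2022), and under additive interventions by Z. Wang et al. (2024). Ordered covariances, which appear in Theorem 1(a), were already used in isotropic form by H. Wang et al. (2022). Fan et al. (2023) and Zhang et al. (2026) can work with very few environments, but they select subsets of observed coordinates and so do not cover unknown mixing.

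**Importance weighting methods.** WRI builds on importance weighting (Shimodaira, 2000) and double weighting (Segovia-Martín et al., 2023). Y. Wang et al. (2026) adapt the WRI theorem to a global reference, again with $k>d_{\rm spu}$. Yang et al. (2026) reweight a single distribution along the prediction, which is close in spirit to Definition 2. Their identification result assumes that every predictor with constant conditional risk is uncorrelated with $\varepsilon$. In model (1), the least squares predictor violates this whenever $\mu_i\neq0$.

**Dimension counting.** Counting equations against parameters is a standard route to generic identifiability (Sontag, 2002). Chen et al. (2022) discuss such counts for moment matching. The bound $2\ell-3$ in our proofs is the familiar count from planar rigidity (Laman, 1970). The work here lies in proving that the pairwise WRI equations are independent and in locating the configurations where they are not.

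## 5 Discussion

**Limitations of our results.** We study exact population constraints and make no claims about sample size or optimization. Theorems 2 and 3 use the homoskedastic model (1), and Theorem 3 covers only scalar representations. We have not shown that $\binom k2>d$ is necessary in Theorem 3(b).

**Limitations of the lower bounds.** Our lower bounds show that WRI admits spurious solutions on sets of positive measure. They do not apply to algorithms that exploit other structure, such as conditional independence of the two feature blocks given $Y$.

## 6 Conclusion

Varying the reference across pairs halves the number of environments that WRI needs, and no weighting of the invariant features does better. Density weighting attains this optimum when the spurious dimension dominates. In the linear model, weights computed from the prediction suffice to identify the invariant predictor.

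## A Proofs

Write $D=d_{\rm inv}$, $\rho_i=b_iw-u$ and $\tau_i=s_i+\sigma^2b_i^2$. For a linear predictor,
$$\mathbb E_i[(Y-f(X))^2\mid X_{\rm inv}=x]=(\rho_i^\top x)^2+\tau_i. \tag{A.1}$$

### A.1 Counting and constructing solutions

Under Assumption 1, all weighted risks are built from the parameters by arithmetic, square roots and exponentials. The sets below are therefore definable in the real exponential field, which is o-minimal (Wilkie, 1996). We use the following facts about dimension (van den Dries, 1998, Ch. 4).

- The dimension of a finite union is the largest dimension of its parts.
- Definable maps do not raise dimension. If all fibres have dimension at most $e$, they lower it by at most $e$.
- A definable set of positive codimension is null.

The *cost* of a condition is the codimension of the set of environment parameters satisfying it. We split into finitely many cases and reveal the parameters in blocks. By the fibre bound, the costs of successive blocks, each computed with the earlier blocks fixed, add up to a lower bound on the total cost.

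**Lemma A.1.** *Let $\Theta$ be a definable set. If a definable condition costs more than $\dim\Theta$ for each fixed $\theta\in\Theta$, then for almost all environment parameters no $\theta\in\Theta$ satisfies it.*

*Proof.* By the fibre bound, the satisfying pairs of $\theta$ and parameters form a set of smaller dimension than the parameter space. Its projection is null. ∎

**Lemma A.2.** *For almost every $(\mu_i,\Sigma_i)_i$ and every $v\ne0$, the pairs $(a_i,s_i)$ take at least $k-J$ distinct values.*

*Proof.* By scaling, we may take $v$ on the unit sphere, of dimension $d_{\rm spu}-1$. For fixed $v$, the map $(\mu_i,\Sigma_i)\mapsto(a_i,s_i)$ is a submersion, so repeating an earlier pair costs 2. Hence $J+1$ repetitions cost $2J+2\ge d_{\rm spu}$, and Lemma A.1 applies. ∎

For the lower bounds, let $\mathsf E=\sum_i(a_i\partial_{a_i}+2s_i\partial_{s_i})$. This is the derivative induced by rescaling $v$, and
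$$\mathsf Eb_i=b_i-1,\qquad \mathsf E\tau_i=2\tau_i-2\sigma^2b_i. \tag{A.2}$$

**Lemma A.3.** *Let $F(u,a,s,\xi)\in\mathbb R^M$ be smooth near a zero at which all $s_i>0$. Suppose its derivative in $(u,a,s)$ is onto there, and that $\partial_{u_1}F,\dots,\partial_{u_D}F,\mathsf EF$ have rank at least $M-d_{\rm spu}+1$. Then on a nonempty open set of environment parameters, some $(u,v)$ with $v\ne0$ solves $F=0$.*

*Proof.* Choose a $2k\times d_{\rm spu}$ matrix $W$ with first column $(a,2s)$ such that the derivatives of $F$ along $u$ and along the columns of $W$ span $\mathbb R^M$. At $v=(1,0,\dots,0)$, the gradient of $a_i$ is $\mu_i$, and the gradient of $s_i$ is twice the first row of $\Sigma_i$. Read these off from $W$. Since $s_i>0$, the first row extends to a positive definite $\Sigma_i$. Now $F$ vanishes and its derivative in $(u,v)$ is onto, so the implicit function theorem applies. ∎

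### A.2 Proof of Theorem 1

(a) By (2), $\mathcal R_i^q-\mathcal R_i^{q'}$ is a fixed polynomial of degree exactly two evaluated at $b_i$. It is constant in $i$, so $b_i$ takes at most two values. By (2) again, $b_i=b_j$ forces $s_i=s_j$. Thus $(a_i,s_i)$ takes at most two values. For $v\neq0$ this contradicts Lemma A.2, since $k-J\ge3$. It also contradicts $s_1<s_2<s_3$ in the ordered case.

(b) Impose the $M=2k-3\le d_{\rm spu}$ equations
$$b_2=\dots=b_k,\qquad\tau_1=\dots=\tau_k.$$
Choose a solution with $b_1\ne b_2$ and with the common $\tau$ large enough that all $s_i>0$. The equations are independent, and $\mathsf E(\tau_1-\tau_2)=-2\sigma^2(b_1-b_2)\ne0$. Lemma A.3 gives a solution $v\ne0$ on an open set. Take $u=\frac12(b_1+b_2)w$. Then $\rho_i=\pm\frac12(b_1-b_2)w$, so (A.1) does not depend on $i$.

(c) Impose the $M=k-1\le d_{\rm spu}$ equations $\mathcal R^q_i=\mathcal R^q_1$. Take $u=0$ and $b_1\ne b_2$, and choose $s_i>0$ to solve them. The derivative in $s$ is onto. The derivative of $\mathcal R_2^q-\mathcal R_1^q$ with respect to $u$ in direction $w$ is $2(b_1-b_2)\mathbb E_q(w^\top X_{\rm inv})^2\ne0$. Apply Lemma A.3. ∎

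### A.3 Proof of Theorem 2

Let $g_{ij}=\mathbb E_{q_{ij}}[X_{\rm inv}X_{\rm inv}^\top]w$. By (A.1), the WRI equations are
$$(b_i-b_j)(\rho_i+\rho_j)^\top g_{ij}+\tau_i-\tau_j=0. \tag{A.3}$$
We first show that one environment supports $D+1$ independent equations.

**Lemma A.4.** *Let $D\ge3$. For almost every $(\xi_0,\dots,\xi_{D+1})$ the following holds. If $c_1,\dots,c_{D+1}\in\mathbb C^D$ span a space of dimension at most one modulo $w$, and $\sum_i\nabla_{\xi_0}(c_i^\top g_{0i})=0$, then all $c_i=0$.*

*Proof.* The admissible tuples $(c_i)$ form a closed algebraic cone $\mathcal K$. Call a linear map *good* if its kernel meets $\mathcal K$ only at zero. Projection along a projective variety preserves Zariski closed sets, so good maps form a Zariski open set. The map in the statement is real-analytic in the parameters, whose domain is connected. It therefore suffices to find one good choice of parameters. By making the centers within each mixture coincide and move together, we may assume $n=1$.

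Differentiating in the natural parameters of $p_0$ identifies the map with
$$(c_i)\longmapsto\Big(P\mapsto\sum_i{\rm Cov}_{q_{0i}}\big((c_i^\top x)(w^\top x),P(x)\big)\Big),$$
where $P$ ranges over polynomials of degree at most two.

Fix affinely independent $z_1,\dots,z_{D+1}$ with $w^\top z_i\ne0$, and let $S_i\succ0$. For small $\epsilon>0$, we can take $p_0=\mathcal N(0,I)$ and choose $p_i$ so that $q_{0i}=\mathcal N(z_i,\epsilon S_i^{-1})$. Divided by $\epsilon$, the functional converges as $\epsilon\to0$ to
$$P\mapsto\sum_i\nabla P(z_i)^\top y_i,\qquad y_i=S_i^{-1}B_ic_i,\qquad B_i=(w^\top z_i)I+wz_i^\top.$$
Each $B_i$ is invertible. Since goodness is open, it suffices to choose the $S_i$ so that the limit map is good.

Suppose this functional vanishes and exactly $r\ge1$ of the $y_i$ are nonzero. Let $\lambda_l$ be the barycentric coordinate functions of the points $z_l$, and put $H_{il}=\nabla\lambda_l^\top y_i$. Row $i$ of $H$ determines $y_i$ and sums to zero. Taking $P=\lambda_i\lambda_l$ shows that $H$ is skew-symmetric. So, for a given support, $y$ lies in a space of dimension $\binom{r-1}2$ that does not depend on the $S_i$.

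Fix such a $y$ and let the $S_i$ range over complex symmetric matrices. The linear map sending $(S_i)$ to the $r$ vectors $c_i=B_i^{-1}S_iy_i$ is onto $(\mathbb C^D)^r$. Membership in $\mathcal K$ says that a $(D-1)\times r$ matrix has rank at most one, which has codimension $(r-1)(D-2)$. Since $r\le D+1\le2D-2$,
$$(r-1)(D-2)>\binom{r-1}2-1.$$
The right side bounds the dimension of the possible $y$ up to scale. Hence the bad tuples $(S_i)$ lie in a proper subvariety, which cannot contain all real positive definite tuples. ∎

**Sufficiency.** Assume (3). Since $d\ge4$, we have $k\ge4$. Restrict to the definable set of full measure on which Lemma A.4 holds for every environment and every set of at most $D+1$ others. Smaller sets are covered by adding dummy environments with $c_i=0$.

Fix $(u,v)$ with $v\ne0$. Group the environments into classes by the relation $\rho_i=\pm\rho_j$. Let there be $\ell$ classes, put $e=k-\ell$, and list one representative of each class first. Within a class, (A.3) forces $\tau_i=\tau_j$. Each non-representative thus has at most two possible values of $(a_i,s_i)$. Revealing the $(\mu_i,\Sigma_i)$ costs $2e$.

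Next reveal $\xi_1,\dots,\xi_k$ in order. Let $N_j$ count the earlier environments outside the class of $j$, and put
$$N=\sum_jN_j\ge\binom k2-\binom{e+1}2.$$
Across classes, $(b_i-b_j)(\rho_i+\rho_j)$ is a nonzero vector in ${\rm span}(u,w)$. By Lemma A.4, any $D+1$ or fewer of the equations joining $j$ to earlier environments in other classes have independent gradients in $\xi_j$. So $\xi_j$ costs at least $\min\{N_j,D+1\}$. We claim that
$$\sum_j\min\{N_j,D+1\}\ge\min\{N,\ D+2\ell-3\}.$$
This is immediate if all $N_j\le D+1$. If a non-representative has $N_j>D+1$, it contributes $D+1$, and the representatives contribute at least $2\ell-3$. If a representative has $N_j>D+1$, the last two representatives contribute $2D+2$, and the others contribute at least $2\ell-7$. This proves the claim.

The total cost is therefore at least
$$\min\{\chi(e),\ D+2k-3\},\qquad\chi(e)=\binom k2-\frac{e(e-3)}2.$$
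The second term exceeds $d$, because $2k\ge d_{\rm spu}+4$. The function $\chi$ is concave. We apply Lemma A.1 to two families.

- If $u\notin\mathbb Rw$, the classes are the level sets of $(a_i,s_i)$. By Lemma A.2, only $e\le J$ need be considered. Then $\chi(e)\ge\min\{\chi(0),\chi(J)\}>d$ by (3).
- If $u\in\mathbb Rw$, the family has dimension $d_{\rm spu}+1\le d$. Here $\chi(e)\ge\min\{\chi(0),\chi(k-1)\}=2k-2>d_{\rm spu}+1$.

Neither family contains a solution, for almost all parameters.

**Necessity.** If $k\le J+2$, use Theorem 1(b). Otherwise there is $e\in\{0,J\}$ with $\chi(e)\le d$. Form one class of size $e+1$ and make the other environments singletons. There are $\ell=k-e\ge3$ classes and $N=\chi(e)-2e$ pairs across classes.

Impose the $2e$ equations making $(b_i,\tau_i)$ constant on the large class, together with the $N$ equations
$$G_{ij}:=((b_i+b_j)w-2u)^\top g_{ij}+\frac{\tau_i-\tau_j}{b_i-b_j}=0$$
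across classes. These $M=N+2e\le d$ equations imply (A.3).

Change coordinates so that $w=(1,0,\dots,0)$, and give each $p_i$ independent Gaussian coordinates. The first coordinate has mean 1 and precision $\lambda_i$, constant within classes and distinct across them. Then
$$A_{ij}:=w^\top g_{ij}=1+\frac1{\lambda_i+\lambda_j}.$$
All equations hold at $u=0$, $b_i=\lambda_i$ and $\tau_i=\tau_0-\lambda_i^2-\lambda_i$. Take $\tau_0$ large enough that all $s_i>0$.

Let $\mathcal V\subseteq\mathbb R^N$ be the image under $dG$ of the variations of $(b,\tau)$ that are constant on classes. Number the representatives $1,\dots,\ell$. We have $\partial_{\tau_2}G_{12}\ne0$. For $j\ge3$, the gradients of $G_{1j}$ and $G_{2j}$ in $(b_j,\tau_j)$ are nonzero multiples of $(2b_jA_{1j},1)$ and $(2b_jA_{2j},1)$, which are independent. By triangularity, $\dim\mathcal V\ge2\ell-3$. Using $d_{\rm spu}\le2k-4$, we get
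$$N-\dim\mathcal V\le d-2e-(2\ell-3)\le D-1.$$
By (A.2),
$$\partial_{u_1}G=-2A,\qquad\mathsf EG=-2A-2\sigma^2\mathbf 1.$$
These vectors are independent because $A$ is not constant. Both lie in $\mathcal V$; for the first, shift all $b_i$ equally.

Give coordinate $r\ge2$ of $p_i$ precision $\lambda_{ir}$ and mean $1/(2\lambda_{ir})$. This leaves $\mathcal V$ unchanged and gives $\partial_{u_r}G_{ij}=-2/(\lambda_{ir}+\lambda_{jr})$. These $N$ rational functions have distinct poles, so their value vectors span $\mathbb R^N$. We can thus choose the $D-1$ columns successively, first to complete $\mathcal V$ to $\mathbb R^N$, and then so that the $u$-derivatives and $\mathsf EG$ have rank $\min\{N,D+1\}$.

The full derivative is now onto. Moreover $\min\{N,D+1\}\ge M-d_{\rm spu}+1$, since $2e\le d_{\rm spu}-1$ and $M\le d$. Lemma A.3 completes the proof. ∎

### A.4 Proof of Theorem 3(a)

Let $r_i(z)=\mathbb E_i[(Y-Z)^2\mid Z=z]$. Self-weighted WRI says that
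$$\int\varphi_i\varphi_j\,(r_i-r_j)=0\quad\text{for all }i,j. \tag{A.4}$$
For $(u,v)=(tw,0)$ we have $r_i(z)=(1/t-1)^2z^2+\sigma^2$, so (A.4) holds. In both parts of the theorem it remains to exclude two families:
$$\Theta_1=\{u\notin\mathbb Rw\},\qquad\Theta_2=\{u\in\mathbb Rw,\ v\ne0\}.$$
Their dimensions are $d$ and $d_{\rm spu}+1$.

When revealing a Gaussian environment we drop its index and call the law $\mathcal N(\nu,T)$ of $Z$ its *marginal*. We write $\langle\cdot\rangle_i$ for expectation under the density proportional to $\varphi\varphi_i$. Distinct earlier marginals give distinct Gaussian laws $\langle\cdot\rangle_i$.

**The family $\Theta_1$.** The vectors $u+a_iw$ and $w$ are independent, so the map from $\xi_i$ to the bivariate Gaussian law of $(Z,Y)$ is a submersion. We may count costs in the five coordinates $(\nu,T,\gamma,\delta,\omega)$ of that law, where
$$Y-Z\mid Z=z\ \sim\ \mathcal N(\delta+\gamma(z-\nu),\omega),\qquad r(z)=(\delta+\gamma(z-\nu))^2+\omega.$$
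Call an environment *flat* if $\gamma=0$. Choose one representative per distinct marginal. Reveal flat representatives first, then the other representatives, then the rest.

Any one equation with an earlier environment determines $\omega$. So a non-representative costs at least 3. A flat representative costs at least 2, or 1 if it comes first.

We claim that a non-flat representative in position $j$ costs at least $\min\{j-1,3\}$. For fixed $(\nu,T)$ and $\gamma\ne0$, the map $(\gamma,\delta,\omega)\mapsto r$ is at most two-to-one. The equations are linear in the coefficients of $r$, with rows $(1,\langle z\rangle_i,\langle z^2\rangle_i)$. Any two rows are independent, which settles $j\le3$.

For three rows, put $\lambda=1/T$ and $o=\nu/T$, and similarly with indices. Then $\langle z\rangle_i=(o+o_i)/(\lambda+\lambda_i)$, and the determinant is
$$\prod_{i<l}(\langle z\rangle_l-\langle z\rangle_i)+\det\Big(1,\frac{o_i}{\lambda+\lambda_i},\frac1{\lambda+\lambda_i}\Big)_{i\le3}.$$
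If the $\lambda_i$ are not all equal, the product is nonconstant in $o$, while the second term does not involve $o$. If they are all equal, the product is nonzero and the second term vanishes. Hence the determinant vanishes only on a set of $(\nu,T)$ of dimension at most one. The solution fibres are finite off this set and have dimension at most one on it. The solutions thus have dimension at most two, proving the claim.

If at least two representatives are flat, the total cost is at least $2k-1$. Otherwise it is at least $3k-6$, which is at least $2k-1$ for $k\geq5$. Since $2k-1>d$, Lemma A.1 excludes $\Theta_1$.

**The family $\Theta_2$.** Write $u=tw$, $\beta=t\sigma^2$, $y=\mathbb EY$ and $V={\rm Var}\,Y$. Discard the null set where some $y_i=0$. The map from the parameters to $(a,s,y,V)$ is a submersion, and
$$\nu=(t+a)y,\quad T=(t+a)^2(V-\sigma^2)+a^2\sigma^2+s,\quad K:={\rm Cov}(Y,Z)=(t+a)V-\beta.$$
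So $(\nu,T,y,V)$ are coordinates, and repeating a marginal costs 2. We claim that a representative in position $j$ costs at least $\min\{j-1,2\}$.

We have $\delta=y-\nu$, $\gamma=K/T-1$ and $\omega=V-K^2/T$. If $\nu=0$, then $K=-\beta$ and one equation determines $V$, so the claim holds. For fixed $(\nu,T)$ with $\nu\ne0$, use coordinates $(\gamma,\delta)$. Substituting $V=(K+\beta)y/\nu$, the equation with environment $i$ becomes
$$\Phi_i:=\big\langle(\delta+\gamma(z-\nu))^2\big\rangle_i+\frac T\nu\gamma\delta-T\gamma^2+\frac{T+\beta}\nu\delta-T\gamma+{\rm const}_i=0.$$
The coefficient of $\delta^2$ is 1, so one equation costs 1. For two equations,
$$\Phi_1-\Phi_2=\gamma(\alpha\gamma+\alpha'\delta)+{\rm const},\qquad(\alpha,\alpha')\ne0.$$

Suppose there are infinitely many common zeros. By Bézout's theorem, $\Phi_1$ and $\Phi_1-\Phi_2$ share a factor. Only the first contains $\delta^2$, so the factor is linear and involves $\delta$. Comparing leading terms, it is $\delta-\theta\gamma-\theta_0$ with $\alpha'\ne0$ and $\theta=-\alpha/\alpha'$. Substituting into the difference gives $\theta_0=0$.

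Thus $\Phi_i(\gamma,\theta\gamma)\equiv0$ for $i=1,2$. The linear term gives $(T+\beta)\theta=T\nu$, so $T+\beta\ne0$. The quadratic term then gives
$$\Big(\frac{\nu T_i+\nu_iT}{T+T_i}-\frac{\nu\beta}{T+\beta}\Big)^2+\frac{TT_i}{T+T_i}=\frac{T\beta}{T+\beta}.$$
For fixed $T$, this holds for infinitely many $\nu$ only if $(\nu_i,T_i)=(0,\beta)$. Two distinct marginals cannot both have this form. So the exceptional $(\nu,T)$ have dimension at most one, and the solutions have dimension at most two out of four. This proves the claim.

The total cost is at least $2k-3\ge d-1>d_{\rm spu}+1$, using $D\geq3$. This excludes $\Theta_2$.

**Lower bound.** Let $M=2k-1\le d$. Impose $F_i:={\rm Cov}_i(Y-Z,Z)=0$ for all $i$, and equality of the unweighted risks $R_i$. By Gaussianity, all $r_i$ then equal one constant, and (A.4) holds.

Take $w=(1,0,\dots,0)$, $u=0$, $a_i=\frac13$ and $s_i=\frac29V_i$, with $V_i>\sigma^2$ and $V_1\ne V_2$. Then $F_i=0$. Choose $y_i>0$ to make $R_i=\frac23V_i+\frac49y_i^2$ constant. The derivative in $(a,s)$ is onto, because $\partial_{s_i}F_i=-1$ and $F_i+R_i=b_iV_i+b_i^2y_i^2$ at $u=0$.

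The columns $\partial_{u_1}F_i=(V_i-\sigma^2)/3$ and $\mathsf EF_i=-V_i/3$ are independent. For $r\ge2$, writing $m_i$ for the mean of $p_i$,
$$\partial_{u_r}F_i=\tfrac13(C_i)_{1r},\qquad\partial_{u_r}R_i=-\tfrac43\big((C_i)_{1r}+y_i(m_i)_r\big).$$
These entries can be prescribed freely, with $C_i$ then completed to a positive definite matrix. We can therefore reach rank $\min\{M,D+1\}\ge M-d_{\rm spu}+1$, and Lemma A.3 applies. ∎

### A.5 Proof of Theorem 3(b)

Fix a predictor in $\Theta_1\cup\Theta_2$ and put $c_i=u+a_iw$. In a mixture component with center $m$, the pair $(Z,Y)$ is Gaussian with mean $(c_i^\top m,w^\top m)$. Its relevant second moments are
$$T_i={\rm Var}\,Z=c_i^\top C_ic_i+a_i^2\sigma^2+s_i>0,\qquad K_i={\rm Cov}(Y,Z)=c_i^\top C_iw+a_i\sigma^2.$$
Let $\phi_T$ be the $\mathcal N(0,T)$ density. Take independent draws from environments $i$ and $j$, and condition on their predictions being equal. This writes the left side of (A.4) as
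$$\sum_{l,l'}\pi_{il}\pi_{jl'}\,\phi_{T_i+T_j}(c_j^\top m_{jl'}-c_i^\top m_{il})\,Q_{ij}(m_{il},m_{jl'}), \tag{A.5}$$
where
$$Q_{ij}(m,m')=\big((w-c_i)^\top m+\kappa_i\zeta\big)^2-\big((w-c_j)^\top m'-\kappa_j\zeta\big)^2+{\rm const},$$
$$\zeta=c_j^\top m'-c_i^\top m,\qquad\kappa_i=\frac{K_i-T_i}{T_i+T_j},\qquad\kappa_j=\frac{K_j-T_j}{T_i+T_j}.$$
The constant does not depend on the centers.

**Step 1: degenerate environments.** Reveal $(C_j,\mu_j,\Sigma_j)$ in order. Call $j$ *silent* if $c_j=0$. This happens only in $\Theta_2$ and costs 1.

Call a non-silent $j$ *redundant* if $Q_{ij}\equiv0$ for an earlier non-silent $i$. The two linear forms in $Q_{ij}$ then agree up to sign. With $\lambda=\kappa_i\pm\kappa_j$, comparing coefficients gives
$$w=(1+\lambda)c_i=(1\pm\lambda)c_j,\qquad 0\ne1\pm\lambda=\frac{T_i+K_j\pm(K_i-T_i)}{T_i+T_j}.$$
This too happens only in $\Theta_2$. Given environment $i$, the matrix $C_j$ and the sign, the first relation determines $\lambda$ and $a_j$. The second then determines $s_j$. So a redundant environment costs 2.

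Let $\mathcal I$ be the set of environments that are neither silent nor redundant.

**Step 2: the set $\mathcal I$ costs at least $\binom{|\mathcal I|}2$.** Process $j\in\mathcal I$ in order, revealing its centers one at a time and then its mixture weights. Each environment will be dropped at cost at least $k-1$, or kept at cost at least the number $e$ kept before it. This gives the stated total.

Call $c_j^\top m_{jl}$ the *location* of a center. A center is *bad* if its location equals one revealed earlier, or if $Q_{jj'}(m_{jl},\cdot)\equiv0$ for some later $j'\in\mathcal I$. Both conditions define proper algebraic subsets, so a bad center costs 1. Drop $j$ if it has at least $k-1$ bad centers.

Otherwise, at least $k+2$ centers are not bad, and their locations are distinct. At most $k-2$ of these locations are shared with bad centers of $j$. So $j$ has a *private* center: one that is not bad and whose location occurs nowhere else in $j$ or in earlier environments.

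For each of the $e\le k-1$ previously kept environments $i$, define
$$\Psi_i(m')=\sum_l\pi_{il}\,\phi_{T_i+T_j}(c_j^\top m'-c_i^\top m_{il})\,Q_{ij}(m_{il},m').$$
These analytic functions are linearly independent. Indeed, in a nontrivial combination, take the last $i$ with a nonzero coefficient. Its private center contributes a nonzero polynomial times a Gaussian factor that occurs in no other term. Restrict to a line in direction $c_j$ on which this polynomial does not vanish identically. Distinct univariate Gaussian densities are linearly independent over polynomials, as comparing their decay at $+\infty$ shows. So the combination is nonzero.

Consequently, requiring $\Psi(m')=(\Psi_i(m'))_i$ to lie in a given proper subspace of $\mathbb R^e$ costs at least 1. If $\Psi(m_{j1}),\dots,\Psi(m_{jn})$ fail to span $\mathbb R^e$, at least $n-e+1\ge k-1$ of them lie in the proper subspace spanned by their predecessors. We then drop $j$.

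Otherwise we keep $j$. By (A.5), its weights must satisfy $e$ independent homogeneous linear equations. Their solution set in the open simplex is empty or has codimension $e$, as required.

**Step 3: the total.** In $\Theta_1$, every environment belongs to $\mathcal I$. The cost is at least $\binom k2>d$.

In $\Theta_2$, reveal the remaining parameters of the redundant environments, and then those of the silent ones, weights before centers. For silent $j$ and any fully revealed $i$, expression (A.5) is a polynomial in the centers of $j$. Its quadratic part is a negative multiple of $\sum_{l'}\pi_{jl'}(w^\top m_{jl'})^2$, so the equation costs 1 more. If all environments are silent, the total is at least $2k-1$. Otherwise it is at least
$$2(k-|\mathcal I|)+\binom{|\mathcal I|}2\ge2k-3>d_{\rm spu}+1.$$
Lemma A.1 excludes both families.

**Lower bound.** If $k\le\lceil d_{\rm spu}/2\rceil$, impose the $2k-2\le d_{\rm spu}-1$ independent equations $a_i=a_1$ and $s_i=s_1$, near a point with $a_1\ne0$. Lemma A.3 gives a solution $v\ne0$ on an open set. Take $u=tw$ with $t=s_1/(a_1\sigma^2)$. Gaussian conditioning shows that $Y$ given $(Z,X_{\rm inv})$ has mean $Z/(t+a_1)$ and a constant variance common to all environments. All $r_i$ therefore coincide, and (A.4) holds. ∎
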